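# LAGRANGIAN MULTIPLIERS FOR (C,ε)-BENSON PROPER EFFICIENCY BEYOND NEAR SUBCONVEXLIKENESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear Lagrangian multipliers for (C,ε)-Benson proper efficient elements of set-valued problems that satisfy Slater's condition but need not be nearly subconvexlike. For m constraints, the existence of a multiplier with range in a prescribed direction is characterized by a condition on m+1 points, with no convexity of the maps. We then prove a multiplier theorem that contains the theorem of Tang and Gao and assumes only a weaker, two-tolerance form of subconvexlikeness. If the maps are convexlike up to an error δ, a multiplier exists at tolerance ε+κ_{m+1}δ, where κ_{m+1} ≤ ⌈log₂(m+1)⌉ is the Hyers–Ulam constant. This bound is independent of the objective space and is optimal for every m. Finally, we treat bounded constraint maps into an infinite-dimensional Banach space, under a quantitative Slater condition and with C bounded below by a nonzero positive vector. If the supremal Rademacher type s of the space exceeds 1, the worst loss of tolerance is asymptotic to (s/(s−1))δ log₂(1/δ). If s=1, it does not tend to zero with δ.

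**Key words:** *(C,ε)-Benson proper efficient elements, near subconvexlikeness, approximate convexity, Lagrangian multiplier theorem*

**Mathematics Subject Classification:** *90C29, 90C26, 90C46*

## 1 Introduction

Generalized convexity is the usual route to linear Lagrangian multipliers in vector optimization. Among the weakest notions in use is the near subconvexlikeness of Yang, Li and Wang [19]. Under this assumption, Benson proper efficiency was studied by Sach [17] and Qiu [15], and approximate Benson proper efficiency by Gutiérrez, Huerga and Novo [10] and Gao et al. [6]. For a problem with objective $F$ and constraint $G(x)\cap(-D)\ne\emptyset$, Tang and Gao [18, Theorem 4.8] obtained a multiplier at a $(C,\varepsilon)$-Benson proper efficient element $(\bar x,\bar y)$ when

$$\operatorname{clcone}\big[((F-\bar y)\times G)(A)+C(\varepsilon)\times D\big]\ \text{ is convex}. \tag{1.1}$$

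They also assume Slater's condition, $0\in G(\bar x)$ and $\operatorname{int}C\ne\emptyset$. In addition, $\operatorname{cone}C$ must have a compact base, or a weakly compact base together with $0\in\operatorname{cl}C(\varepsilon)$.

These works use convexity to obtain a linear scalarization. The nonconvex results known to us are of other kinds. García-Castaño, Melguizo-Padial and Parzanese [8] give sublinear scalarizations under a separation property. García-Castaño and Melguizo-Padial [7] obtain multipliers that are set-valued convex processes. For a scalar objective, there are characterizations of linear multipliers [5, 16] and estimates of the duality gap [1].

An operator multiplier, however, does not require a linear scalarization. This raises two questions. What is the exact condition that should replace (1.1)? If convexity holds only up to an error $\delta$, how much must the tolerance $\varepsilon$ be increased?

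This work has three aims. Slater's condition is kept throughout, and $Z$ denotes the constraint space.

First, we give a necessary and sufficient condition for a multiplier with range in a prescribed direction, which is the kind of multiplier constructed in [18] (Theorem 4.4). It applies if $Z$ is finite-dimensional, if the ordering cone has a compact base, or if that cone is a separable subset of a normed space.

Second, we extend [18, Theorem 4.8] by replacing (1.1) with a weaker condition on combinations of $\dim Z+1$ points at two tolerances $\varepsilon\le\eta$ (Theorem 4.5). The multiplier is obtained at tolerance $\eta$, and $\eta=\varepsilon$ is allowed. The assumptions $\operatorname{int}C\neq\emptyset$, $0\in\operatorname{cl}C(\varepsilon)$ and $0\in G(\bar x)$ are not needed for its existence.

Third, we determine the loss $\eta-\varepsilon$ caused by a convexity error $\delta$. We find it exactly for finite-dimensional $Z$, and asymptotically for suitably normalized bounded constraints in Banach spaces (Corollary 4.7 and Theorems 4.8 and 4.10). The bounds do not depend on the number of objectives. Example 4.3 shows that linear scalarization cannot give such bounds.

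The quantitative part draws on the theory of approximately convex functions begun by Hyers and Ulam [12]. The constants $\kappa_n$ and the extremal functions in our examples come from Dilworth, Howard and Roberts [3, 4]. The rate $\delta\log(1/\delta)$ and the role of nontrivial type in that theory are due to Casini and Papini [2]; see also [3, Section 6]. Our contribution is the passage to operator multipliers for vector problems, together with constrained problems that attain the bounds.

## 2 Preliminaries

Let $X$ be a real linear space, and let $Y$ and $Z$ be real Hausdorff locally convex spaces with duals $Y^*$ and $Z^*$. For a nonempty set $B$, put $\operatorname{cone}B=\{\lambda b:\lambda\ge0,\ b\in B\}$ and $\operatorname{cone}_+B=\{\lambda b:\lambda>0,\ b\in B\}$. Their common closure is $\operatorname{clcone}B$. We write $\operatorname{co}_rB$ for the set of convex combinations of at most $r$ points of $B$, so that $\operatorname{co}_\infty B=\operatorname{co}B$. The sets $B^+$ and $B^{+i}$ consist of the continuous linear functionals that are nonnegative on $B$ and positive on $B\setminus\{0\}$, respectively. A base of a cone $K$ is a convex set $B$ with $0\notin B$ and $K=\operatorname{cone}B$.

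Throughout, $D\subseteq Z$ is a convex cone with nonempty interior, $K\subseteq Y$ is a convex cone with $K\neq\{0\}$, and

$$C\subseteq K \text{ is nonempty and convex},\qquad C+K=C .$$

Such a set is co-radiant, that is, $\alpha C\subseteq C$ for $\alpha>1$. The setting of [18] is the case $K=\operatorname{cone}C$; see [18, Lemma 2.4]. As in [10], we allow a larger ordering cone, so that $C=p+K$ with $p\in K$ is also covered.

Put $C(t)=tC$ for $t>0$ and $C(0)=\operatorname{cone}_+C$. These sets are convex and decrease as $t$ increases. They satisfy $C(t)+K=C(t)$ and $tC+K\subseteq\operatorname{cl}C(t)$ for all $t\geq 0$. For every nonempty $B\subseteq Y$,

$$B+K\subseteq B\ \Longrightarrow\ \operatorname{clcone}B+K\subseteq \operatorname{clcone}B, \tag{2.1}$$

because $\operatorname{cone}_+B$ is invariant under addition of $K$.

**Definition 2.1.** For $p\in K\setminus\{0\}$, let $\mathcal G_p$ be the set of continuous sublinear functions $\varphi:Y\to\mathbb R$ such that

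$$\varphi\le0\ \text{ on }-K,\qquad \varphi(y+tp)=\varphi(y)+t\quad(y\in Y,\ t\in\mathbb R).$$

We say that $\varphi$ *detects* $k\in K$ if $\varphi(-k)<0$.

Every $\varphi\in\mathcal G_p$ satisfies $\varphi(y)\le\varphi(y+k)$ for $k\in K$. The set $\mathcal G_p$ is convex. A convex combination of its elements detects $k$ as soon as one term with positive weight does.

The first lemma combines the dilation of Henig [11], applied to two rays only, with the functional of Gerth and Weidner [9].

**Lemma 2.2.** *Let $Q\subseteq Y$ be a closed cone, not necessarily convex, with $Q+K\subseteq Q$ and $Q\cap(-K)=\{0\}$. For all $p,k\in K\setminus\{0\}$, there is $\varphi\in\mathcal G_p$ that is nonnegative on $Q$ and detects $k$.*

*Proof.* Since $K\subseteq Q$, the cone $K$ is pointed. Hence the segment $B=[p,k]$ lies in $K\setminus\{0\}$, and the compact set $-B$ misses $Q$. Choose an open convex neighborhood $U$ of $0$ with $Q\cap-(B+U)=\emptyset$, and put

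$$\Omega=\operatorname{cone}_+(B+U)+K .$$

This set is open, convex and invariant under positive scalars, and it contains $p$ and $k$. Since $Q+K\subseteq Q$, we have $Q\cap(-\Omega)=\emptyset$. In particular $0\notin\Omega$, so $tp\in\Omega$ exactly when $t>0$.

Define $\varphi(y)=\inf\{t:tp-y\in\Omega\}$. For large $t'$, both $t'p-y$ and $t'p+y$ lie in $\Omega$. Then $tp-y\in\Omega$ implies $t>-t'$, so $\varphi$ is finite. It is sublinear and satisfies $\varphi(y+tp)=\varphi(y)+t$. It is continuous because it is bounded above on the neighborhood $p-\Omega$ of $0$. It is nonpositive on $-K$ because $tp+K\subseteq\Omega$ for $t>0$. Finally, since $\Omega$ is open, $\varphi(y)<0$ if and only if $y\in-\Omega$. Thus $\varphi\geq0$ on $Q$ and $\varphi(-k)<0$. □

From now on,
$$r_Z=\dim Z+1,$$
with $r_Z=\infty$ when $Z$ is infinite-dimensional. The next lemma is the classical scalar multiplier rule.

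**Lemma 2.3.** *Let $S\subseteq\mathbb R\times Z$ contain a point $(t_0,z_0)$ with $z_0\in-\operatorname{int}D$. Suppose that $t\ge0$ whenever $(t,z)\in\operatorname{co}_{r_Z}S$ and $z\in-\operatorname{int}D$. Then there is $z^*\in D^+$ with $t+z^*(z)\ge0$ for all $(t,z)\in S$.*

*Proof.* Suppose first that $\dim Z=m<\infty$, and let $(t,z)=\sum\lambda_i(t_i,z_i)\in\operatorname{co}S$. Minimize $\sum\mu_it_i$ subject to $\mu\ge0$, $\sum\mu_i=1$ and $\sum\mu_iz_i=z$. An optimal vertex has at most $m+1$ nonzero coordinates. So the hypothesis extends to $\operatorname{co}S$.

In every case, therefore, $\operatorname{co}S$ misses the open convex set $(-\infty,0)\times(-\operatorname{int}D)$. Separation gives a nonzero pair $(\alpha,z^*)\in\mathbb R_+\times D^+$ with $\alpha t+z^*(z)\ge0$ on $S$. If $\alpha=0$, then $z^*(z_0)<0$, a contradiction. Divide by $\alpha$. □

A Banach space $E$ has *type* $s\in[1,2]$ with constant $\tau$ if

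$$\mathbb E\Big\|\sum\xi_iv_i\Big\|\le\tau\Big(\sum\|v_i\|^s\Big)^{1/s}$$

for all finite families $(v_i)$ in $E$. Here and below, the $\xi_i$ are independent uniform random signs. Let $s(E)$ be the supremum of the types of $E$, and write $s'=s/(s-1)$ for $s>1$.

**Lemma 2.4** (Maurey and Pisier [13])**.** *Let $E$ be an infinite-dimensional Banach space and $s=s(E)$. For each $n$ there are $v_1,\dots,v_n\in E$ with $\frac12\|a\|_s\le\|\sum a_iv_i\|\le\|a\|_s$ for all $a\in\mathbb R^n$.*

## 3 Properties of near (C,ε,η)-subconvexlikeness

Let $A\subseteq X$ be nonempty, let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values, and fix $\bar y\in Y$. Put $\Phi(x)=(F(x)-\bar y)\times G(x)$ and

$$W=\Phi(A)+K\times D,\qquad W_t=\Phi(A)+C(t)\times D\quad(t\ge0).$$

The properties of $C(t)$ listed in Section 2 give

$$W_t\subseteq W+tC\times\{0\}\subseteq\operatorname{cl}W_t. \tag{3.1}$$

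**Definition 3.1.** Let $0\le\varepsilon\le\eta$ and $r\in\{1,2,\dots,\infty\}$. The map $\Phi$ is *nearly $(C,\varepsilon,\eta)$-subconvexlike of order $r$* if

$$\operatorname{co}_rW_\eta\subseteq\operatorname{clcone}W_\varepsilon .$$

**Theorem 3.2.** (i) *For $r\ge2$ and $\eta=\varepsilon$, Definition 3.1 is equivalent to (1.1).*

(ii) *If $\operatorname{clcone}W_t$ is convex for some $t\in[\varepsilon,\eta]$, then $\Phi$ is nearly $(C,\varepsilon,\eta)$-subconvexlike of every order.*

*Proof.* Under the hypothesis of (ii), $\operatorname{co}W_\eta\subseteq\operatorname{co}W_t\subseteq\operatorname{clcone}W_t\subseteq\operatorname{clcone}W_\varepsilon$. This proves (ii) and one direction of (i). Conversely, if $\operatorname{co}_2W_\varepsilon\subseteq\operatorname{clcone}W_\varepsilon$, then the sum of two elements of $\operatorname{cone}_+W_\varepsilon$ lies in $\operatorname{clcone}W_\varepsilon$. Passing to closures shows that this cone is convex. □

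For $\eta>\varepsilon$, the new condition admits maps that are only approximately convex.

**Definition 3.3.** Let $\delta\ge0$. The map $F\times G$ is *$(C,\delta)$-convexlike* if

$$\operatorname{co}_2W+\delta C\times\{0\}\subseteq\operatorname{cl}W. \tag{3.2}$$

This property does not depend on $\bar y$, and by continuity (3.2) also holds with $\operatorname{co}_2(\operatorname{cl}W)$ on the left. For example, let $C=p+K$ and let $A$ be convex. Then (3.2) holds if, for $x_1,x_2\in A$, $\lambda\in[0,1]$ and $x=\lambda x_1+(1-\lambda)x_2$,

$$\lambda F(x_1)+(1-\lambda)F(x_2)+\delta p\subseteq F(x)+K,\qquad \lambda G(x_1)+(1-\lambda)G(x_2)\subseteq G(x)+D .$$

For $n\ge1$ and $j=\lfloor\log_2n\rfloor$, put

$$\kappa_n=j+2-\frac{2^{j+1}}{n}.$$

The sequence $(\kappa_n)$ is strictly increasing and $\kappa_{2^j}=j$, so $\kappa_n\le\lceil\log_2n\rceil$. By [4], $\kappa_n$ is the best Hyers–Ulam constant in dimension $n-1$. We need the following set-valued version of the corresponding upper estimate.

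**Theorem 3.4.** *Let $F\times G$ be $(C,\delta)$-convexlike and let $n$ be a positive integer. Then*

$$\operatorname{co}_n(\operatorname{cl}W)+\kappa_n\delta C\times\{0\}\subseteq\operatorname{cl}W. \tag{3.3}$$

*Consequently, $\Phi$ is nearly $(C,\varepsilon,\varepsilon+\kappa_n\delta)$-subconvexlike of order $n$ for every $\varepsilon\ge0$.*

*Proof.* Fix $c\in C$, points $w_1,\dots,w_n\in\operatorname{cl}W$, and weights $\lambda_i$ with sum $1$. By continuity we may assume that all $\lambda_i>0$. We claim that, for every full binary tree with $n$ leaves at depths $\ell_1,\dots,\ell_n$,

$$\sum\lambda_iw_i+\delta\Big(\sum\lambda_i\ell_i\Big)(c,0)\in\operatorname{cl}W .$$

This is clear for one leaf. Otherwise, apply the induction hypothesis to the two subtrees of the root, with normalized weights, and combine the two resulting points by (3.2).

Write $n=2^j+d$ with $0\le d<2^j$. Take the tree with $2d$ leaves at depth $j+1$ and all other leaves at depth $j$. Assign the $2d$ smallest weights to the deeper leaves. Then $\sum\lambda_i\ell_i\le j+2d/n=\kappa_n$. Since $\operatorname{cl}W$ is invariant under addition of $K\times\{0\}$, (3.3) follows.

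Now let $\eta=\varepsilon+\kappa_n\delta$. By (3.1) and the convexity of $C$, every element of $\operatorname{co}_nW_\eta$ has the form $w+\eta(c,0)$ with $w\in\operatorname{co}_nW$ and $c\in C$. By (3.3) and (3.1), it lies in $\operatorname{cl}W+\varepsilon(c,0)\subseteq\operatorname{cl}W_\varepsilon$. □

## 4 Lagrangian multiplier theorems for (C,ε)-Benson proper efficient elements

Consider the problem

$$(VP)\qquad \min_{x\in V}F(x),\qquad V=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$

For a continuous linear operator $T:Z\to Y$, consider also

$$(UVP)\qquad \min_{x\in A}\ (F+TG)(x),\qquad (F+TG)(x)=F(x)+T(G(x)).$$

*Slater's condition* means that $G(A)\cap(-\operatorname{int}D)\ne\emptyset$. Fix $\bar x\in V$ and $\bar y\in F(\bar x)$, and put

$$Q_\varepsilon=\operatorname{clcone}(F(V)-\bar y+C(\varepsilon)),\qquad Q_\eta(T)=\operatorname{clcone}((F+TG)(A)-\bar y+C(\eta)).$$

By (2.1), both cones are invariant under addition of $K$.

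**Definition 4.1** ([6, 10, 18])**.** The pair $(\bar x,\bar y)$ is a *$(C,\varepsilon)$-Benson proper efficient element* of (VP) if $Q_\varepsilon\cap(-K)=\{0\}$. The definition for (UVP) is analogous.

**Definition 4.2.** The operator $T$ is an *$\eta$-multiplier* at $(\bar x,\bar y)$ if $T(D)\subseteq K$ and $Q_\eta(T)\cap(-K)=\{0\}$.

An $\eta$-multiplier is also a multiplier for every larger tolerance.

**Lemma 4.3.** (i) *If $(y,z)\in\operatorname{clcone}W_\varepsilon$ and $z\in-\operatorname{int}D$, then $y\in Q_\varepsilon$.*

(ii) *Let $T$ be an $\eta$-multiplier and $\bar z\in G(\bar x)\cap(-D)$. Then $(\bar x,\bar y+T\bar z)$ is a $(C,\eta)$-Benson proper efficient element of (UVP), and $T\bar z\notin-\operatorname{int}C(\eta)$.*

*Proof.* (i) Approximate $(y,z)$ by a net in $\operatorname{cone}_+W_\varepsilon$. Its second coordinates eventually lie in $-\operatorname{int}D$, so the underlying points of $A$ eventually lie in $V$.

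(ii) Since $-T\bar z\in K$, the cone that defines proper efficiency of $(\bar x,\bar y+T\bar z)$ is contained in $Q_\eta(T)$. If $-T\bar z\in\operatorname{int}C(\eta)$, then $T\bar z+C(\eta)$ is a neighborhood of $0$ contained in $Q_\eta(T)$. This contradicts $Q_\eta(T)\cap(-K)=\{0\}$. □

Fix $p\in K\setminus\{0\}$, and write $z^*\otimes p$ for the operator $z\mapsto z^*(z)p$. Call $(\varphi,z^*)\in\mathcal G_p\times D^+$ an *$\eta$-pair* if

$$\varphi(y)+z^*(z)\ge0\qquad\text{for all }(y,z)\in W_\eta .$$

The $\eta$-pairs form a convex set. Since $\varphi(y+z^*(z)p)=\varphi(y)+z^*(z)$, the function $\varphi$ of an $\eta$-pair is nonnegative on $Q_\eta(z^*\otimes p)$. This gives the following criterion.

**(M)** *Let $z^*\in D^+$. If every $k\in K\setminus\{0\}$ is detected by some $\varphi$ for which $(\varphi,z^*)$ is an $\eta$-pair, then $z^*\otimes p$ is an $\eta$-multiplier.*

We begin with the characterization. It assumes no convexity of $F$ or $G$.

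**Theorem 4.4.** *Let $\eta\ge0$ and $p\in K\setminus\{0\}$. Suppose that Slater's condition and one of the following conditions hold:*

(a) *$Z$ is finite-dimensional;*

(b) *$K$ has a compact base;*

(c) *$Y$ is normed and $K$ is separable.*

*Then an $\eta$-multiplier of the form $z^*\otimes p$ exists if and only if every $k\in K\setminus\{0\}$ is detected by some $\varphi\in\mathcal G_p$ such that*

$$\sum\lambda_iz_i\in-\operatorname{int}D\ \Longrightarrow\ \sum\lambda_i\varphi(y_i)\ge0 \tag{4.1}$$

*for every convex combination of at most $r_Z$ points $(y_i,z_i)\in W_\eta$.*

*Proof.* Let $T=z^*\otimes p$ be an $\eta$-multiplier. Since $K\subseteq Q_\eta(T)$, the cone $K$ is pointed, so $T(D)\subseteq K$ gives $z^*\in D^+$. Given $k$, apply Lemma 2.2 to $Q_\eta(T)$. For $(y,z)\in W_\eta$ we have $y+Tz\in Q_\eta(T)$, and hence $\varphi(y)+z^*(z)\ge0$. This implies (4.1).

Conversely, for each $k$ let $\varphi_k$ be as in the statement. Lemma 2.3, applied to $\{(\varphi_k(y),z):(y,z)\in W_\eta\}$, gives an $\eta$-pair $(\varphi_k,z_k^*)$. It remains to find one $z^*$ that serves all $k$ in (M).

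*Case (a).* The second components of the $\eta$-pairs form a nonempty convex subset $\Lambda$ of the finite-dimensional space $Z^*$. Take $z^*$ in the relative interior of $\Lambda$. For each $k$ there are $\theta\in(0,1)$ and an $\eta$-pair $(\psi,v^*)$ with $z^*=\theta z_k^*+(1-\theta)v^*$. Then $(\theta\varphi_k+(1-\theta)\psi,\,z^*)$ is an $\eta$-pair whose function detects $k$.

*Case (b).* The open sets $\{y:\varphi_k(-y)<0\}$ cover the compact base. Choose a finite subcover and average the corresponding pairs. The resulting function detects every element of $K\setminus\{0\}$.

*Case (c).* The same open sets cover the separable metric space $K\setminus\{0\}$. Choose a countable subcover, with pairs $(\varphi_n,z_n^*)$, and constants $L_n$ such that $|\varphi_n(y)|\le L_n\|y\|$ for all $y$. Take $\theta_n>0$ with $\sum\theta_n=1$ and $\sum\theta_nL_n<\infty$. Then $\varphi=\sum\theta_n\varphi_n$ belongs to $\mathcal G_p$ and detects every element of $K\setminus\{0\}$.

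By Slater's condition, there is $(y_0,z_0)\in W_\eta$ with $z_0\in-\operatorname{int}D$. Choose a symmetric neighborhood $U$ of $0$ with $-z_0+U\subseteq D$. For $u\in U$,

$$|z_n^*(u)|\le z_n^*(-z_0)\le\varphi_n(y_0)\le L_n\|y_0\|.$$

Thus $z^*=\sum\theta_nz_n^*$ converges pointwise to a continuous linear functional, and $(\varphi,z^*)$ is an $\eta$-pair.

In each case (M) completes the proof. □

We can now prove the multiplier theorem.

**Theorem 4.5.** *Assume that*

(I) *$0\le\varepsilon\le\eta$ and $p\in K\setminus\{0\}$;*

(II) *$\Phi$ is nearly $(C,\varepsilon,\eta)$-subconvexlike of order $r_Z$;*

(III) *one of the following holds: $Z$ is finite-dimensional; $K$ has a weakly compact base; $Y$ is normed and $K$ is separable;*

(IV) *Slater's condition holds.*

*If $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of (VP), then there is $z^*\in D^+$ such that $T=z^*\otimes p$ is an $\eta$-multiplier. In particular, $(\bar x,\bar y+T\bar z)$ is a $(C,\eta)$-Benson proper efficient element of (UVP) for every $\bar z\in G(\bar x)\cap(-D)$.*

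*If $K$ has a weakly compact base and the condition in (II) holds with order $\infty$, then $z^*$ can be chosen so that $(y^*,z^*)$ is an $\eta$-pair for some $y^*\in K^{+i}$.*

*Proof.* Suppose first that the first or third alternative in (III) holds. Given $k\in K\setminus\{0\}$, Lemma 2.2 provides $\varphi\in\mathcal G_p$ that is nonnegative on $Q_\varepsilon$ and detects $k$. Consider a combination as in (4.1) with $\sum\lambda_iz_i\in-\operatorname{int}D$. By (II) and Lemma 4.3(i), $\sum\lambda_iy_i\in Q_\varepsilon$. Hence

$$\sum\lambda_i\varphi(y_i)\ge\varphi\Big(\sum\lambda_iy_i\Big)\ge0 ,$$

and Theorem 4.4 applies.

Next suppose that $K$ has a weakly compact base $B$ and that (II) holds with order $\infty$. This covers the remaining case, because $r_Z=\infty$ when $Z$ is infinite-dimensional. The set

$$S=\{y:(y,z)\in\operatorname{co}W_\eta\text{ for some }z\in-\operatorname{int}D\}$$

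is nonempty and convex, and $S+K\subseteq S$. By Lemma 4.3(i), the closed convex cone $P=\operatorname{clcone}S$ lies in $Q_\varepsilon$, so it misses $-B$. Strong separation in the weak topology gives $y^*\in P^+$ that is positive on $B$. Normalize it by $y^*(p)=1$. Then $y^*\in\mathcal G_p$, and $y^*$ detects every element of $K\setminus\{0\}$. Lemma 2.3, applied to $\{(y^*(y),z):(y,z)\in W_\eta\}$, gives an $\eta$-pair $(y^*,z^*)$. By (M), $z^*\otimes p$ is an $\eta$-multiplier.

The assertion about (UVP) is Lemma 4.3(ii). □

**Remark 4.6.** Theorem 4.5 contains [18, Theorem 4.8]. Under the hypotheses of that theorem, take $K=\operatorname{cone}C$, $\eta=\varepsilon$ and $p\in\operatorname{int}C(0)$. By Theorem 3.2, (II) holds with every order. The choice $\bar z=0$ gives the proper efficiency of $(\bar x,\bar y)$ for (UVP). For any $\bar z\in G(\bar x)\cap(-D)$, testing the pair $(y^*,z^*)$ on $C(\varepsilon)\times\{\bar z\}$ and using Lemma 4.3(ii) gives

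$$T\bar z\in\big[-\varepsilon\inf_Cy^*,\,0\big]p\ \setminus\ (-\operatorname{int}C(\varepsilon)),$$

which is the complementarity relation (4.15) of [18].

Theorems 3.4 and 4.5 together give the following stability result.

**Corollary 4.7.** *Suppose that $\dim Z=m<\infty$, that $F\times G$ is $(C,\delta)$-convexlike, and that Slater's condition holds. Then, for every $p\in K\setminus\{0\}$, each $(C,\varepsilon)$-Benson proper efficient element of (VP) has an $(\varepsilon+\kappa_{m+1}\delta)$-multiplier of the form $z^*\otimes p$.*

The constant $\kappa_{m+1}$ is unbounded in $m$. For bounded constraint maps, Maurey's sampling argument [14] leads to an estimate that does not involve the dimension. When $Z$ is normed, let $B_Z$ be its closed unit ball, and put

$$M=\sup_{z\in G(A)}\|z\|,\qquad \omega_j=\sup_{z_1,\dots,z_{2^j}\in G(A)}\mathbb E\Big\|2^{-j}\sum_{i=1}^{2^j}\xi_iz_i\Big\| .$$

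**Theorem 4.8.** *Assume that*

(I) *$p\in K\setminus\{0\}$ and $C\subseteq p+K$;*

(II) *$F\times G$ is $(C,\delta)$-convexlike;*

(III) *$Z$ is normed and $M<\infty$;*

(IV) *there are $(y_0,z_0)\in\Phi(A)$, $c_0\in C$, $\sigma>0$ and $R\ge0$ with*

$$z_0+\sigma B_Z\subseteq-\operatorname{int}D,\qquad y_0+(\varepsilon+\delta)c_0\in Rp-K .$$

*If $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of (VP), then an $\eta$-multiplier $z^*\otimes p$ exists whenever, for some integer $j\ge0$,*

$$\eta>\eta_j:=\varepsilon+(j+1)\delta+2R\omega_j/\sigma .$$

When $C=p+K$ with $p\in\operatorname{int}K$, assumption (IV) is just Slater's condition. No base or separability of $K$ is required.

*Proof.* Fix $k\in K\setminus\{0\}$. By Lemma 2.2, choose $\varphi_k\in\mathcal G_p$ that is nonnegative on $Q_\varepsilon$ and detects $k$. By (3.1) and Lemma 4.3(i),

$$\varphi_k(y+\varepsilon c)\ge0\qquad\text{if }(y,z)\in\operatorname{cl}W,\ z\in-\operatorname{int}D,\ c\in C. \tag{4.2}$$

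Put $t=\varepsilon+(j+1)\delta$. Take finitely many $(y_i,z_i)\in\Phi(A)$ and $c_i\in C$, and convex weights $\lambda_i$ with $z=\sum\lambda_iz_i\in-\operatorname{int}D$. Draw $2^j$ indices independently with law $\lambda$, and let $\hat y,\hat z,\hat c$ be the corresponding sample means. By (3.3), $(\hat y+j\delta\hat c,\hat z)\in\operatorname{cl}W$.

Put $\gamma=\|\hat z-z\|/\sigma$. Then $\hat z+\gamma z_0\in-\operatorname{int}D$ by (IV), and the standard symmetrization inequality gives $\mathbb E\gamma\le2\omega_j/\sigma$. Let $c'=(\hat c+\gamma c_0)/(1+\gamma)\in C$. By (3.2),

$$\Big(\frac{\hat y+j\delta\hat c+\gamma y_0}{1+\gamma}+\delta c',\ \frac{\hat z+\gamma z_0}{1+\gamma}\Big)\in\operatorname{cl}W .$$

Apply (4.2) with $c=c'$ and multiply by $1+\gamma$. Using (IV), we obtain

$$0\le\varphi_k\big(\hat y+t\hat c+\gamma(y_0+(\varepsilon+\delta)c_0)\big)\le\varphi_k(\hat y+t\hat c)+\gamma R .$$

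Taking expectations and using the convexity of $\varphi_k$ gives

$$\sum\lambda_i\varphi_k(y_i+tc_i)+2R\omega_j/\sigma\ge0 .$$

Lemma 2.3 therefore provides $z_k^*\in D^+$ such that $\varphi_k(y+tc)+z_k^*(z)\ge-2R\omega_j/\sigma$ for all $(y,z)\in\Phi(A)$ and $c\in C$. By (I), $\varphi_k(y+\eta c)\ge\varphi_k(y+tc)+\eta-t$. Hence

$$\varphi_k(y+\eta c)+z_k^*(z)\ge\eta-\eta_j>0\qquad\big((y,z)\in\Phi(A),\ c\in C\big). \tag{4.3}$$

Set $z^*=z_p^*$. Given $k$, choose $\theta\in(0,1)$ with $\theta M\|z^*-z_k^*\|\le\eta-\eta_j$, and put $\psi=\theta\varphi_k+(1-\theta)\varphi_p$. Combining (4.3) for $k$ and for $p$, we get

$$\psi(y+\eta c)+z^*(z)\ge\eta-\eta_j+\theta(z^*-z_k^*)(z)\ge0$$

for $(y,z)\in\Phi(A)$ and $c\in C$. Since $z^*\in D^+$, it follows that $(\psi,z^*)$ is an $\eta$-pair. As $\psi$ detects $k$, (M) applies. □

**Corollary 4.9.** *In Theorem 4.8, let $\delta>0$, and let $Z$ be a Banach space of type $s>1$ with constant $\tau$. Then an $\eta$-multiplier exists for*

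$$\eta=\varepsilon+\delta\Big(3+s'\log_2\max\Big\{1,\frac{2\tau MR}{\sigma\delta}\Big\}\Big).$$

*Proof.* We have $\omega_j\le\tau M2^{-j/s'}$. Take $j=\lceil s'\log_2\max\{1,2\tau MR/(\sigma\delta)\}\rceil$. Then $\eta_j\le\varepsilon+(j+2)\delta<\eta$. □

We turn to sharpness. In the next two examples, $Y=\mathbb R$, $K=\mathbb R_+$, $C=[1,\infty)$, $p=c_0=1$, $\varepsilon=0$ and $0<\delta\le1$. The set $A$ is a standard simplex with vertices $e_i$, the map $G$ is affine, and $F=f$ is real-valued with

$$f(\lambda x+(1-\lambda)x')\le\lambda f(x)+(1-\lambda)f(x')+\delta .$$

Thus $F\times G$ is $(C,\delta)$-convexlike, and a minimizer $\bar x$ with value $\bar y$ gives a $(C,0)$-Benson proper efficient element. An $\eta$-multiplier $T$ satisfies $f+TG\ge\bar y-\eta$ on $A$. Averaging this inequality shows that, for any nonempty set $I$ of indices,

$$\sum_{i\in I}f(e_i)=0\ \text{ and }\ \sum_{i\in I}G(e_i)=0\quad\Longrightarrow\quad\eta\ge\bar y. \tag{4.4}$$

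**Example 4.1.** Let $m\ge1$ and $n=m+1$. Let $A$ be the simplex with coordinates $x_0,\dots,x_m$ and barycenter $u$. We use the extremal function of [4], in the form

$$E(x)=\inf\Big\{\sum x_i\ell_i:\ \ell_i\in\{0,1,\dots,\infty\},\ \sum2^{-\ell_i}\le1\Big\},$$

where $0\cdot\infty=0$. It is finite and vanishes at the vertices. If $\ell$ and $\ell'$ are admissible, so is $1+\min(\ell,\ell')$. Hence

$$E(\lambda x+(1-\lambda)x')\le\lambda E(x)+(1-\lambda)E(x')+1.$$

With $j=\lfloor\log_2n\rfloor$, every integer $\ell$ satisfies $\ell\ge j+2-2^{j+1-\ell}$. Averaging over the coordinates gives $E(u)\ge\kappa_n$.

Take $Z=\mathbb R^m$, $D=\mathbb R^m_+$ and

$$G(x)=\Big(x_i-\frac1n\Big)_{i=1}^m,\qquad f(x)=\delta E(x)+n\delta E(u)\Big(x_0-\frac1n\Big).$$

Slater's condition holds at $e_0$. If $x$ is feasible, then $t=x_0-1/n\ge0$ and $x_i\ge(1-nt)/n$ for every $i$. Therefore $E(x)\ge(1-nt)E(u)$, and so $f(x)\ge\delta E(u)=f(u)$. Thus $\bar x=u$ is a minimizer. By (4.4), applied to all vertices, every $\eta$-multiplier has $\eta\ge\kappa_{m+1}\delta$.

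So the constant in Corollary 4.7 is optimal for every $m$, even when $G(\bar x)=0$. By Theorem 3.4, $\Phi$ is here nearly $(C,0,\kappa_m\delta)$-subconvexlike of order $m$. Since $\kappa_m<\kappa_{m+1}$, the order $m+1$ in Theorem 4.5 cannot be lowered to $m$.

**Example 4.2.** Let $Z$ be an infinite-dimensional Banach space and $s=s(Z)$. Choose $d\in Z$ and $d^*\in Z^*$ with $\|d\|=\|d^*\|=d^*(d)=1$, and put

$$D=\{z:\|z-d^*(z)d\|\le d^*(z)\}.$$

Then $d+\frac14B_Z\subseteq\operatorname{int}D$. The hyperplane $\ker d^*$ has the same types as $Z$, so it contains vectors $v_1,\dots,v_n$ as in Lemma 2.4. On the simplex with coordinates $x_0,\dots,x_n$, define

$$a_i=x_i-\frac{1-x_0}{n}\ \ (1\le i\le n),\qquad G(x)=-x_0d+\sum_{i=1}^na_iv_i,\qquad f(x)=\delta h(x)+x_0,$$

where $h(x)=-\sum_{i=0}^n x_i\log_2x_i$. The entropy $h$ is convex up to the error $1$ [3, Proposition 2.6]. By compactness, $f$ has a minimum $\bar y\ge0$ on $V$.

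The hypotheses of Theorem 4.8 hold with $M\le2$, and with $\sigma=1/4$ and $R=2$ at the Slater point $e_0$. By (4.4), applied to $e_1,\dots,e_n$, every $\eta$-multiplier has $\eta\ge\bar y$. To estimate $\bar y$, note that every feasible $x$ satisfies $\|a\|_s\le2x_0$.

*Case 1: $s>1$.* Choose $n$ with $n^{-1/s'}\le\delta$. For feasible $x$, we then have $\|x\|_s\le3x_0+\delta$. Jensen's inequality gives $h(x)\ge-s'\log_2\|x\|_s$. With $t=x_0/\delta$, this yields

$$f(x)\ge s'\delta\log_2(1/\delta)+\delta\big(t-s'\log_2(1+3t)\big).$$

The last bracket is bounded below for $t\ge0$. Hence $\bar y\ge s'\delta\log_2(1/\delta)-b\delta$, where $b$ depends only on $s$.

*Case 2: $s=1$.* Let $x$ be feasible. If $x_0>1/16$, then $f(x)>1/16$. Otherwise $\|a\|_1\le1/8$. An index $i\ge1$ with $x_i>2/n$ has $a_i>x_i/2$, so these indices carry mass at most $1/4$. The other indices $i\ge1$ then carry mass greater than $1/2$, and $h(x)\ge\frac12\log_2(n/2)$ for $n\ge2$. For $n$ large, we obtain $\bar y\ge1/16$.

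For a Banach space $Z\ne\{0\}$, consider all problems with constraint space $Z$ and all their proper efficient elements that satisfy the hypotheses of Theorem 4.8 with error $\delta$ and $MR/\sigma\le16$. The remaining data, including $Y,K,C,D$ and $\varepsilon$, are arbitrary. Let $L_Z(\delta)$ be the infimum of the numbers $L\ge0$ for which an $(\varepsilon+L)$-multiplier, of any rank, always exists. The number $16$ only fixes a scale.

**Theorem 4.10.** *Let $Z\neq\{0\}$ be a Banach space.*

(i) *If $\dim Z=m<\infty$, then $L_Z(\delta)=\kappa_{m+1}\delta$ for all sufficiently small $\delta>0$.*

(ii) *If $Z$ is infinite-dimensional and $s=s(Z)>1$, then*

$$\lim_{\delta\downarrow0}\frac{L_Z(\delta)}{\delta\log_2(1/\delta)}=\frac{s}{s-1}.$$

*If moreover $Z$ has type $s$, then $L_Z(\delta)=s'\delta\log_2(1/\delta)+O(\delta)$.*

(iii) *If $s(Z)=1$, then $L_Z(\delta)\ge1/16$ for all $\delta\in(0,1]$.*

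*Proof.* (i) The upper bound is Corollary 4.7. For the lower bound, identify $Z$ linearly with $\mathbb R^m$ and use Example 4.1. There $M$ and $\sigma$ do not depend on $\delta$, and $R=f(e_0)-f(u)+\delta$ is a constant multiple of $\delta$. So $MR/\sigma\le16$ for small $\delta$.

(ii) The lower bound is Case 1 of Example 4.2. For the upper bound, apply Corollary 4.9 with each type $s_1\in(1,s)$ and let $s_1\uparrow s$. If $Z$ has type $s$, apply it with $s$ itself.

(iii) Such a space is infinite-dimensional, so Case 2 of Example 4.2 applies. □

The last example shows that these multipliers are out of reach of linear scalarization.

**Example 4.3.** Let $n\ge2$, $\delta>0$, $Y=\mathbb R^n$, $K=\mathbb R^n_+$, $p=(1,\dots,1)$, $C=p+K$, $Z=\mathbb R$ and $D=\mathbb R_+$. Let $\Delta\subseteq\mathbb R^n$ be the standard simplex, with barycenter $u$ and entropy $h$. On $A=\Delta\times[-1,1]$, put

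$$F(x,t)=(\delta h(x)+t)p+4n\delta(x-u),\qquad G(x,t)=-t .$$

Then $F\times G$ is $(C,\delta)$-convexlike and Slater's condition holds. Take $\bar x=(u,0)$ and $\bar y=(\delta\log_2n)p$. The function

$$\varphi(y)=\frac12\Big(\max_iy_i+\frac1n\sum_iy_i\Big)$$

belongs to $\mathcal G_p$ and detects every element of $K\setminus\{0\}$. With $\mu=\max_i(x_i-1/n)$, we have

$$\log_2n-h(x)=\sum x_i\log_2(nx_i)\le\log_2(1+n\mu)\le2n\mu.$$

Hence $\varphi(F(x,t)-\bar y)\ge t$. So $(\bar x,\bar y)$ is $(C,0)$-Benson proper efficient, condition (4.1) holds with $\eta=0$, and $z\mapsto zp$ is a $0$-multiplier.

Now suppose that $(y^*,z^*)$ is an $\eta$-pair with $y^*$ linear. Averaging its inequality over the points $(e_i,0)$ gives $\eta\ge\delta\log_2n$. By the last part of Theorem 4.5, condition (1.1) therefore fails for every $\varepsilon<\delta\log_2n$.

Thus linear scalarization loses at least $\delta\log_2n$ on this problem. Corollary 4.7 guarantees a loss of at most $\delta$ for every $n$, and Theorem 4.4 shows that here there is no loss at all.
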